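# Cross-Backbone LoRA Capacity: Sharp Thresholds, Storage, and Provenance

Claude

*Autonomous unpublished manuscript*

## Abstract

A single low-rank adaptation (LoRA) update can serve several independently pretrained backbones. Existing theory shows that their updates are nearly orthogonal, but does not show that accuracy survives sharing. We determine the worst-case capacity of a shared adapter under independent, uniform feature orientations, for arbitrary measurable losses. The cost of a backbone is the negative log-probability that a randomly oriented adapter meets its accuracy target. One rank-$r$ block of width $d\gg r$ serves any number of backbones whose costs total less than $(1-o(1))d/2$. If the rank coordinates are also independently oriented, and the rank is large compared with each cost and with the logarithm of the number of backbones, the capacity is $dr/2$: half a nat per parameter. Both constants are optimal, and linear losses are the worst case. We also determine the worst-case storage cost of sharing. Finally, we show that a shared adapter can be statistically indistinguishable, on each backbone, from an adapter trained for that backbone alone.

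## 1. Introduction

A provider who supports many pretrained models normally distributes a different LoRA update [1] for each. Watanabe, Kera, and Kawamoto [2] found that one update, obtained by summation or joint training, can serve seven CLIP backbones with little loss of accuracy. They asked how this effect scales with the number of backbones.

Kawamoto, Watanabe, and Kera [3] modeled backbones as having independent attention-head orientations and bounded the cosine between two updates. As they point out, a small cosine does not control predictions, and their account of sharing assumes that each backbone ignores foreign components. Their main question is therefore open: when can one adapter serve many backbones and still be attributable to each?

Our approach is to study the whole set of adapters that a backbone accepts. Sharing is possible exactly when these sets intersect. The sets may be nonconvex or arbitrarily thin, but independent orientations place them in independent random positions. We show that their volumes alone guarantee an intersection, up to the threshold at which linear requirements become incompatible.

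Our contributions are:

- A nonasymptotic intersection inequality for any number of randomly rotated measurable sets. It gives a capacity of $d/2$ nats per block, with the optimal volume and failure exponents.
- A capacity of $dr/2$ nats under two-sided orientations, also optimal.
- Applications to sharing without increasing rank or norm, to optimal storage, and to provenance.

## 2. Related Work

**Adapter sharing.** Parameter superposition [4] retrieves stored models using explicit context keys. The cross-backbone setting of [2] has no keys. We take from [3] the idea of treating head orientations as the only randomness, which builds on the attention symmetry in [5]. We use rotations where [3] uses signed permutations. Section 3.4 shows why the larger group is needed.

**Random constraints.** Wendel [6] and Cover [7] solved the intersection problem for hemispheres. Gardner's formula [8], proved for nonnegative margins in [9], treats spherical caps. Its large-margin limit is the constant $1/2$ that appears here. Results for general Ising perceptrons [10, 11] allow nonconvex constraints, but each constraint depends on one linear projection. Conic integral geometry [12] allows high-dimensional constraints but requires convexity. We impose neither restriction.

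**Arbitrary sets and heat flow.** Klartag and Regev [13] and Ellis, Kindler, Lifshitz, and Minzer [14] prove mixing results for two or three arbitrary sets, of measure at least $\exp(-cd^{1/3})$ or $\exp(-c\sqrt d)$. We obtain one-sided volume bounds for many sets, with total cost of order $d$ or $dr$. Heat-flow proofs of geometric inequalities are well established [15], including proofs by the maximum principle [16]. We apply this method to a free energy with a concave entropy penalty.

**Compression and provenance.** Storing a network as an index into shared random samples appears in [17]. We use that device for shared adapters. The provenance tests in [3] use inner products. Our provenance result covers every test that has access to one backbone.

## 3. Geometry of Shared Adapters

We first treat one adapter block. Section 4 combines blocks.

**Notation.** Logarithms are natural, and all sets are Borel. Let
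$$\mathcal M=\{X\in\mathbb R^{d\times r}:X^\top X=\mathrm{Id}\},\qquad d\ge 2r+2,$$
with uniform probability measure $\sigma$. Write $\mathrm{KL}(\pi)$ for the relative entropy of $\pi$ with respect to $\sigma$.

### 3.1 Attention symmetries and adaptation cost

Split the query and value updates into head row blocks $b=1,\dots,L$ of width $d$. By QR factorization, every rank-$r$ LoRA update has the form
$$\Delta W_b=X_bA_b,\qquad X_b\in\mathcal M. \tag{1}$$
Fix the matrices $A_b$ and identify an adapter with $X\in\mathcal M^L$. Varying $X$ preserves every block's row space and singular values.

Rotating a head's query and key coordinates together preserves ordinary dot-product attention. So does rotating its value coordinates and compensating in the output projection [5]. Fix a reference representation of each backbone $i=1,\dots,K$. Applying $X$ to the actual backbone is then equivalent to applying a rotated adapter $g_iX$ to its reference representation.

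**Assumptions.** We consider two orientation models.

*(H1) Head orientations.* We have $(g_iX)_b=P_{i,b}X_b$, where the $P_{i,b}$ are independent and uniform on $SO(d)$.

*(H2) Two-sided orientations.* We have $(g_iX)_b=P_{i,b}X_bO_{i,b}$, with additional independent uniform $O_{i,b}\in SO(r)$.

An owner can enforce (H1) for any checkpoint by rotating its heads once, before any task is chosen. This leaves the backbone function unchanged.

Model (H2) holds if backbone $i$ keeps the frozen factor $O_{i,b}A_b$. It also arises for a literally identical update when input features are independently and uniformly oriented. For this, take the $A_b$ to have mutually orthogonal row spaces and, up to scale, orthonormal rows. Condition on each input orientation modulo rotations of those row spaces.

**Cost.** The *acceptance set* $S_i\subseteq\mathcal M^L$ consists of the adapters that meet backbone $i$'s requirement in reference coordinates. For example, it may contain all adapters whose accuracy is at least that of separate training. An adapter is *shared* if $g_iX\in S_i$ for every $i$.

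For the rest of Section 3, take $L=1$ and define
$$I_i=\log\frac1{\sigma(S_i)},\qquad I=\sum_iI_i,\qquad Z=\sigma\{X:g_iX\in S_i\text{ for all }i\}.$$
We call $I_i$ the *cost* and assume it is finite. Although $\mathbb EZ=e^{-I}$, this does not imply that $Z$ is usually positive.

### 3.2 Capacity under head orientations

Put
$$p=\frac{d-2r-1}{2},\qquad \gamma=\prod_{j=2}^{r+1}\Big(\frac{2r+1-j}{d-j}\Big)^{1/p},\qquad C=p\gamma.$$
Since $\gamma\ge(r/d)^{r/p}$, we have $p-r\log(d/r)\le C\le d/2$. Thus $C\sim d/2$ when $r=o(d)$. For $d=64$, $C$ exceeds $26$ at rank 1 and $6$ at rank 16.

**Theorem 1 (Intersection inequality).** *Assume (H1). For every $K$, all sets $S_i$, and every $\theta>0$,*
$$\mathbb E\left[\Big(\frac{1+\theta-\theta\gamma Z^{1/p}}{1+\theta-\theta\gamma}\Big)^{p}\right]\le e^{\theta I}. \tag{2}$$
*Consequently, for $0\le z<1$,*
$$\mathbb P(Z\le z^p)\le\exp\Big[-\big(\sqrt{C(1-z)}-\sqrt I\,\big)_+^2\Big]. \tag{3}$$

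*Proof sketch.* Smooth every acceptance set by the heat flow. Small entropy prevents a distribution of adapters from concentrating near any fixed plane. This forces the gradients of the smoothed requirements to fluctuate. A suitable concave entropy penalty turns these fluctuations into a monotonicity formula. At infinite time, only the volumes $\sigma(S_i)$ remain. Supplementary Secs. A.1–A.2 give the proof. ∎

Taking $z=0$ shows that a shared adapter exists with exponentially high probability when $I$ is a fixed fraction of $C$. Each requirement is met exactly, with no enlargement of its acceptance set.

### 3.3 Capacity under two-sided orientations

Under (H1), all backbones may compete for the same column of $X$. Two-sided orientations make all $r$ columns usable.

**Theorem 2 (Half a nat per parameter).** *For every $0<\alpha<\alpha'<1$ there is $c>0$ with the following property. Assume (H2) and*
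$$1/c\le r\le cd,\qquad \max_iI_i\le cr,\qquad I\le\alpha\,\frac{dr}{2}.$$
*Then*
$$\mathbb P\big(Z\ge(1-\alpha')^{dr/2}\big)\ge1-(K+1)e^{-cr}. \tag{4}$$

*Proof sketch.* Add backbones one at a time. Earlier requirements may have fixed some directions of the adapter, so the bound used for Theorem 1 becomes ineffective. A new backbone's rotation $O_i$ spreads its gradient over all $r$ directions. The added cost then depends only on the average overlap of two feasible adapters, which entropy controls at scale $dr$. Supplementary Secs. A.3–A.4 give the proof. ∎

With $r$ a small constant multiple of $d$, one block therefore serves order $d^2$ backbones of bounded cost.

### 3.4 Linear losses are the worst case

The requirement $Y_{11}\ge t$ is a margin condition on a logit that is linear in one value vector. Such requirements attain the preceding bounds.

**Theorem 3 (Optimality).** *Let $d\to\infty$ with $r=o(d)$. Prescribe any costs with $\min_iI_i\to\infty$ and $\max_iI_i=o(d)$. Let $S_i=\{Y:Y_{11}\ge t_i\}$ have these costs.*

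*(a) Assume (H1) and $2I/d\to\alpha$. If $\alpha>1$, the probability that a shared adapter exists tends to zero. If $0<\alpha<1$, then $Z^{2/d}\to1-\alpha$ in probability, and*
$$\mathbb P(Z=0)=\exp\Big[-\frac d2\big(\alpha-1-\log\alpha+o(1)\big)\Big]. \tag{5}$$
*The upper bound in (5) holds for arbitrary sets with the same total cost.*

*(b) Assume (H2) and $2I/(dr)\to\alpha>1$. The probability that a shared adapter exists tends to zero.*

Supplementary Sec. A.5 gives the proof.

Signed permutations cannot replace rotations in Theorem 1. Take $S_i=\{Y:Y_{11}>0\}$, which costs $\log2$. Under signed permutations, each backbone prescribes the sign of a random coordinate. By the birthday problem, two prescriptions conflict with probability tending to one when $K/\sqrt d\to\infty$.

## 4. Applications

We study three applications: sharing a whole adapter, storing it, and attributing it to backbones.

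### 4.1 One shared adapter

A probability measure $\mu$ on $\mathcal M^L$ has *block costs* $(I_b)$ if its density factors as $\prod_bf_b(Y_b\mid Y_{<b})$, where each conditional probability density is at most $e^{I_b}$. A set $S$ has these block costs if $\mu(S)=1$ for some such $\mu$.

This allows arbitrary interactions between layers. For every $0<\varepsilon<1$, every set of positive measure has block costs satisfying
$$(1-\varepsilon)\sum_bI_b\le\log\frac1{\sigma^L(S)}+L\log\frac1\varepsilon. \tag{6}$$

**Corollary 4 (Shared adapter).** *Let $S_i$ have block costs $(I_{i,b})$, and put $\Lambda_b=\sum_iI_{i,b}$. Under (H1), a shared adapter exists except with probability at most*
$$\sum_b\exp\big[-(\sqrt C-\sqrt{\Lambda_b})_+^2\big]. \tag{7}$$
*Under (H2), if the costs in each block satisfy the hypotheses of Theorem 2, the failure probability is at most $L(K+1)e^{-cr}$.*

Supplementary Sec. A.6 proves (6) and the corollary.

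The shared adapter has the format (1), so its rank and norm do not grow with $K$. When the loads stay a constant fraction below capacity, a union bound lets one draw of (H1) serve exponentially many prescribed tasks.

A converse holds for every family of Lipschitz losses. Suppose each loss is $\ell$-Lipschitz for $\max_b\|X_b-X_b'\|_{\rm op}$, and let $S_i^+$ relax its target by $\varepsilon$. A union bound over an $\varepsilon/\ell$-net gives
$$\mathbb P(\text{a shared adapter exists})\le(1+2\ell/\varepsilon)^{Ldr}\prod_i\sigma^L(S_i^+).$$

### 4.2 Storage

Suppose an adapter is stored as an index into a list fixed independently of the orientations. Take $L=1$ and assume (H1). Separate lists of sizes $n_i$ serve all backbones with probability at most $e^{-I}\prod_in_i$. Separate storage therefore needs at least $I-O(1)$ nats.

**Corollary 5 (Storage cost of sharing).** *Let $r=o(d)$ and $2I/d\to\alpha\in(0,1)$. A list whose logarithmic size is*
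$$\frac d2\log\frac1{1-\alpha}+o(d) \tag{8}$$
*suffices to contain a shared adapter with probability tending to one. For the sets in Theorem 3, no smaller leading term suffices.*

*Proof.* By (3), $Z\ge(1-\alpha)^{d/2}e^{-o(d)}$ with probability tending to one. A list of independent uniform samples, with $d$ times the reciprocal of this volume as its size, then contains a shared adapter with probability tending to one.

Conversely, invariance shows that a fixed $X$ is shared while $Z\le z$ with probability $\mathbb E[Z\mathbf 1_{Z\le z}]\le z$. Apply a union bound over the list and Theorem 3(a). ∎

For small $\alpha$, (8) equals $(1+O(\alpha)+o(1))I$. Sharing then costs almost no more than the best separate storage.

### 4.3 Implicit selection and provenance

Let $\mu_i$ be the output law, in reference coordinates, of a randomized training procedure for backbone $i$ alone. Its *Solo* adapter is $g_i^{-1}Y_i$, where $Y_i\sim\mu_i$ is independent of the orientations. Tasks may differ between backbones.

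**Theorem 6 (Implicit selection).** *Assume (H1). Let $\mu_i$ have block costs $(I_{i,b})$, and put $\Lambda_b=\sum_iI_{i,b}$. There is a randomized choice of one adapter $X$, given the orientations, such that for every $i$,*
$$d_{\rm TV}\big((g_i,X),(g_i,g_i^{-1}Y_i)\big)\le\delta:=\sum_b\exp\Big[-\tfrac12\big(\sqrt C-\sqrt{\Lambda_b+K}\big)_+^2\Big]. \tag{9}$$
*For a nonparticipating backbone with independent orientation $g_0$, the law of $(g_0,X)$ is exactly that obtained from a foreign Solo adapter.*

*Proof sketch.* Apply Theorem 1 to random upper level sets of arbitrary test functions. Randomizing the levels costs one nat per backbone on average. Minimax duality then gives one law for $X$ that passes all tests. Supplementary Sec. A.7 gives the proof. ∎

Every provenance test that uses one backbone thus keeps its Solo detection rate, up to $\delta$, and its exact false-positive rate. The test may use that backbone's weights, training data, and independent reference adapters. For the same reason, no such test can certify that the adapter was made *only* for that backbone.

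## 5. Conclusion

Under independent rotations, acceptance volumes give a sharp worst-case condition for sharing an adapter. The capacity is $d/2$ nats per block under head orientations. It is $dr/2$ under two-sided orientations when individual costs are small compared with the rank. Below the head capacity, with one extra nat per backbone, sharing can also preserve all single-backbone provenance tests.

These are existence results. They give no efficient training algorithm and do not prove that the particular sum in [2] succeeds. We have not measured the costs of those CLIP tasks. The two-sided capacity for individual costs between $r$ and $d$ remains open.

# Supplementary Material

## A. Proofs and Supplementary Analysis

Give skew-symmetric $d\times d$ matrices the inner product $\langle\xi,\xi'\rangle=\frac12\operatorname{tr}(\xi^\top\xi')$ and norm $|\xi|$. For smooth $f$ on $\mathcal M$, define
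$$D_\xi f(Y)=\frac{d}{d\tau}\Big|_{0}f(e^{\tau\xi}Y)=\langle\nabla f(Y),\xi\rangle,\qquad \Delta=\sum_\xi D_\xi^2,$$
where the sum is over an orthonormal basis. Use the same definitions on $SO(d)$ and its powers. Derivatives of $g\mapsto f(gX)$ are then the corresponding derivatives of $f$ at $gX$.

The heat flow $f_t=e^{t\Delta}f$ preserves upper and lower bounds and converges uniformly to $\int f\,d\sigma$. Write $Q_Y=\mathrm{Id}-YY^\top$. Rotations of $Y^\perp$ fix $Y$, so
$$Q_Y\nabla f(Y)Q_Y=0. \tag{S1}$$

We repeatedly use the Gibbs variational principle
$$\sup_\pi\Big\{\int h\,d\pi-\mathrm{KL}(\pi)\Big\}=\log\int e^h\,d\sigma. \tag{S2}$$
For bounded $h$, the unique maximizer is proportional to $e^h\sigma$.

### A.1 Entropy forces gradient fluctuations

**Lemma S1.** *Put $\kappa(s)=\gamma e^{-s/p}$. If $\mathrm{KL}(\pi)=s<\infty$ and $\phi$ is smooth, then*
$$|\mathbb E_\pi\nabla\phi|^2\le(1-\kappa(s))\,\mathbb E_\pi|\nabla\phi|^2.$$

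*Proof.* Let $\xi$ be a unit skew-symmetric matrix on $\mathbb R^n$, and let $x$ be a uniform unit vector. The normal form of $\xi$ gives projections $\Pi_j$ onto orthogonal planes and weights with $\sum_j\lambda_j^2=1$, such that
$$|Q_x\xi Q_x|^2=1-\|\xi x\|^2=\sum_j\lambda_j^2\big(1-\|\Pi_jx\|^2\big).$$
Each bracket has law $\mathrm{Beta}((n-2)/2,1)$. For $2p<n-2$, convexity yields
$$\mathbb E|Q_x\xi Q_x|^{-2p}\le\Big(1-\frac{2p}{n-2}\Big)^{-1}.$$
Apply this conditionally to the successive columns of $Y\sim\sigma$, with $n=d,\dots,d-r+1$, normalizing the compressed matrix each time. This gives $\mathbb E_\sigma|Q_Y\xi Q_Y|^{-2p}\le\gamma^{-p}$. By (S2) and Jensen's inequality,
$$\mathbb E_\pi|Q_Y\xi Q_Y|^2\ge\exp\big(\mathbb E_\pi\log|Q_Y\xi Q_Y|^2\big)\ge\kappa(s).$$

The map $\xi\mapsto Q_Y\xi Q_Y$ is an orthogonal projection. By (S1) and Cauchy–Schwarz,
$$\langle\mathbb E_\pi\nabla\phi,\xi\rangle^2=\big(\mathbb E_\pi\langle\nabla\phi,\xi-Q_Y\xi Q_Y\rangle\big)^2\le(1-\kappa(s))\,\mathbb E_\pi|\nabla\phi|^2.$$
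Maximize over unit $\xi$. ∎

### A.2 Proof of the intersection inequality

Fix $\theta>0$ and define
$$\Phi(s)=\frac p\theta\log\frac{1+\theta-\theta\kappa(s)}{1+\theta-\theta\gamma},\qquad\text{so that}\qquad\Phi'(s)=\frac{\kappa(s)}{1+\theta-\theta\kappa(s)}.$$
This function is increasing, concave, and bounded, with $\Phi(0)=0$. Inequality (2) states that $\mathbb E\,e^{\theta\Phi(\log(1/Z))}\le e^{\theta I}$.

**A penalized free energy.** Take smooth $f_i:\mathcal M\to(0,1]$. For $g=(g_1,\dots,g_K)$, set
$$H_t(g,X)=\sum_i\log f_{i,t}(g_iX),\qquad F_t(g)=\sup_{\mathrm{KL}(\pi)<\infty}\big\{\mathbb E_\pi H_t(g,\cdot)-\Phi(\mathrm{KL}(\pi))\big\}.$$
Then $H\le0$, and $F$ is continuous in $(t,g)$. With derivatives in $g$,
$$\partial_tH=\Delta H+|\nabla H|^2.$$

Fix a point $(t,g)$ with $t>0$ and $F_t(g)>-\Phi(\infty)$. Since $H\le0$, a maximizing sequence has bounded entropy. Weak compactness and lower semicontinuity of entropy give a maximizer $\pi$ with $s=\mathrm{KL}(\pi)<\infty$. Keep $s$ and $\beta=1/\Phi'(s)$ fixed, and define the smooth function
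$$\widetilde F=\frac1\beta\log\int e^{\beta H}d\sigma+\frac s\beta-\Phi(s).$$

Concavity gives $\Phi(s')\le\Phi(s)+(s'-s)/\beta$ for all $s'$. Hence $F\ge\widetilde F$ everywhere, by (S2). Substituting $\pi$ in (S2) gives the reverse inequality at $(t,g)$. The two functions therefore agree there, and $\pi\propto e^{\beta H}\sigma$.

At this point, put $\mathcal E=\mathbb E_\pi|\nabla H|^2$. Differentiation gives
$$\nabla\widetilde F=\mathbb E_\pi\nabla H,\qquad(\Delta-\partial_t)\widetilde F=(\beta-1)\mathcal E-\beta|\nabla\widetilde F|^2.$$
The law of each $g_iX$ under $\pi$ has entropy $s$. Summing Lemma S1 over $i$ gives $|\nabla\widetilde F|^2\le(1-\kappa(s))\mathcal E$. Thus
$$(\Delta-\partial_t)\widetilde F-\theta|\nabla\widetilde F|^2\ge\big[\beta\kappa(s)-1-\theta+\theta\kappa(s)\big]\mathcal E=0. \tag{S3}$$
Equivalently, $(\partial_t-\Delta)e^{-\theta\widetilde F}\ge0$ at this point.

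**The minimum principle.** Let $u=\min\{e^{-\theta F},e^{\theta\Phi(\infty)}\}$. At every point with $t>0$, some smooth $\widetilde u\ge u$ agrees with $u$ and satisfies $(\partial_t-\Delta)\widetilde u\ge0$ there. Use (S3) when $F>-\Phi(\infty)$, and the constant $e^{\theta\Phi(\infty)}$ otherwise.

It follows that $u_t\ge e^{t\Delta}u_0$. If not, then for some $\varepsilon,T>0$, the function $u_t-e^{t\Delta}u_0+\varepsilon t$ has a negative minimum on $[0,T]\times SO(d)^K$, at a positive time. Replacing $u$ by $\widetilde u$ preserves this minimum. The operator $\partial_t-\Delta$ is nonpositive at such a minimum, but here its value is at least $\varepsilon$.

Hence $\mathbb Eu_0\le\mathbb Eu_t$. Choosing $\pi=\sigma$ in the definition of $F_t$ and letting $t\to\infty$ gives
$$\mathbb Eu_0\le\prod_i\Big(\int f_i\,d\sigma\Big)^{-\theta}. \tag{S4}$$

**Passing to sets.** Suppose first that each $S_i$ is compact. Choose smooth $\rho_i\ge0$ with zero set $S_i$, and take $f_i=e^{-n\rho_i}$. The right side of (S4) is at most $e^{\theta I}$. For fixed $g$, the corresponding values $F_0^{(n)}(g)$ decrease with $n$.

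If their limit is finite, near-maximizers $\pi_n$ satisfy $\mathbb E_{\pi_n}\sum_i\rho_i(g_iX)=O(1/n)$. Every weak limit is supported on shared adapters, so its entropy is at least $\log(1/Z)$. Lower semicontinuity gives
$$\lim_nF_0^{(n)}(g)\le-\Phi(\log(1/Z)).$$
This also holds when the limit is $-\infty$. Monotone convergence in (S4) proves (2). Borel sets follow by inner approximation, since shrinking the sets increases the left side of (2).

Finally, Markov's inequality and $1-x\le e^{-x}$ give
$$\mathbb P(Z\le z^p)\le e^{\theta I}\Big(\frac{1+\theta-\theta\gamma}{1+\theta-\theta\gamma z}\Big)^p\le\exp\Big[\theta I-\frac{\theta C(1-z)}{1+\theta}\Big]. \tag{S5}$$
Optimizing over $\theta$ proves (3). ∎

### A.3 Average overlap

Put $N=dr$ and $\omega(X,X')=\|X^\top X'\|_*/r$, where $\|\cdot\|_*$ is the nuclear norm.

**Lemma S2.** *As $r/d\to0$, uniformly over probability measures $\pi$,*
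$$\mathbb E_{\pi\otimes\pi}\,\omega\le1-e^{-2\mathrm{KL}(\pi)/N}+o(1).$$

*Proof.* Let $\lambda=\sqrt{r/d}$ and $\Sigma=\mathbb E_\pi XX^\top$. Since $\operatorname{tr}\Sigma=r$, at most $\lambda d$ eigenvalues exceed $\lambda$. Let $\Pi$ project onto their eigenvectors, adding one eigenvector if needed to make its rank an even number $2m$. Then $m\le\lambda d$. With $\Pi^\perp=\mathrm{Id}-\Pi$,
$$\mathbb E\|X^\top\Pi^\perp X'\|_F^2=\operatorname{tr}\big[(\Pi^\perp\Sigma)^2\big]\le\lambda r,\qquad\mathbb E\|X^\top\Pi X'\|_*\le\mathbb E\|\Pi X\|_F^2.$$
Put $D(X)=\det(X^\top\Pi^\perp X)$. The arithmetic–geometric mean inequality gives
$$\mathbb E\omega\le\sqrt\lambda+1-\mathbb E_\pi D^{1/r}.$$

The determinant $D$ is the product of the squared distances of each column from the span of $\operatorname{range}\Pi$ and the earlier columns. Under $\sigma$, it is therefore a product of independent $\mathrm{Beta}(a_j,m)$ variables, where $a_j=(d-2m-j)/2$ and $0\le j<r$. If $m=0$, each factor is $1$.

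For $q=(1-4\lambda)d/2$, we have $a_j-q\ge\lambda d/2$. Hence
$$\mathbb E_\sigma D^{-q}=\prod_{j<r}\prod_{l<m}\frac{a_j+l}{a_j+l-q}\le\lambda^{-\lambda N}.$$
By (S2) and Jensen's inequality,
$$\mathbb E_\pi D^{1/r}\ge\exp\Big[-\frac{2\mathrm{KL}(\pi)/N+2\lambda\log(1/\lambda)}{1-4\lambda}\Big].$$
The right side differs from $e^{-2\mathrm{KL}(\pi)/N}$ by $o(1)$, uniformly in the entropy. ∎

The next lemma uses concentration on $SO(n)$ [18, Theorem 5.17]. If $h$ is $\ell$-Lipschitz in Frobenius norm, then
$$\mathbb P(h\ge\mathbb Eh+t)\le\exp\big[-(n-2)t^2/(24\ell^2)\big]. \tag{S6}$$

**Lemma S3.** *For each $\varepsilon>0$ there is $c_0>0$ such that the following holds when $r$ and $d/r$ are sufficiently large. Fix $X,X'\in\mathcal M$ and a smooth $\phi$. For one uniform two-sided orientation $g$, put*
$$Y=gX,\quad Y'=gX',\quad v=\nabla\phi(Y),\quad v'=\nabla\phi(Y').$$
*There are events $B,B'$ with $\mathbb P(B\mid Y),\ \mathbb P(B'\mid Y')\le e^{-c_0r}$, outside which*
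$$\langle v,v'\rangle\le\big(\omega(X,X')+\varepsilon/2\big)|v||v'|.$$

*Proof.* By (S1), $v=UY^\top-YU^\top+YaY^\top$, where $U=Q_YvY$ and $a=Y^\top vY$. The positive semidefinite matrix $\Gamma=U^\top U+\frac12a^\top a$ has trace $|v|^2$. Define primed quantities in the same way, and put
$$R=Y^\top Y',\qquad J=(RR^\top)^{1/2},\qquad J'=(R^\top R)^{1/2}.$$
We have
$$\langle v,v'\rangle=\langle U,v'Y\rangle_F+\tfrac12\langle a,Y^\top v'Y\rangle_F,\qquad v'Y=U'R^\top-Y'U'^\top Y+Y'a'R^\top.$$

The two main terms are $\langle U,U'R^\top\rangle_F$ and $\frac12\langle a,Ra'R^\top\rangle_F$. The singular value decomposition gives $R=J^{1/2}OJ'^{1/2}$ with $O$ orthogonal, and $\|R\|_{\rm op}\le1$. Applying Cauchy–Schwarz to the main terms and bounding the others directly yields
$$\langle v,v'\rangle\le\sqrt{\operatorname{tr}(\Gamma J)\operatorname{tr}(\Gamma'J')}+2\|Y'^\top U\|_F|v'|+2|v|\|Y^\top U'\|_F. \tag{S7}$$

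Condition on $Y$, which fixes $U$ and $\Gamma$. Let $o\in SO(r)$, and let $w$ be a rotation of $Y^\perp$, extended by zero. The two-sided rotation
$$Y'\longmapsto(Yo^\top Y^\top+w)Y'o$$
fixes $Y$, so it preserves the conditional law of $Y'$. It replaces $J$ by $o^\top Jo$ and $\|Y'^\top U\|_F$ by $\|Y'^\top w^\top U\|_F$.

Take $o$ and $w$ uniform. The function $\operatorname{tr}(\Gamma o^\top Jo)$ has mean $\omega|v|^2$ and Lipschitz constant at most $2|v|^2$. The function $\|Y'^\top w^\top U\|_F$ has mean at most $\sqrt{r/(d-r)}\,|v|$ and Lipschitz constant at most $|v|$. By (S6), outside an event $B$ of conditional probability at most $e^{-c_0r}$,
$$\operatorname{tr}(\Gamma J)\le(\omega+\varepsilon/10)|v|^2,\qquad\|Y'^\top U\|_F\le\varepsilon|v|/10.$$
Define $B'$ symmetrically and substitute in (S7). ∎

### A.4 Proof of the two-sided capacity

**Lemma S4 (Adding one backbone).** *For $0<\varepsilon\le1/9$ there is $c>0$ such that the following holds for $1/c\le r\le cd$. Let $\Omega,S\subseteq\mathcal M$ satisfy*
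$$k:=\sigma(\Omega)^{2/N}\ge3\varepsilon,\qquad\sigma(S)=e^{-I_0},\qquad I_0\le cr.$$
*For a uniform two-sided orientation $g$, put $V=\sigma(\Omega\cap g^{-1}S)/\sigma(\Omega)$. There is an event $G\subseteq\{V>0\}$ such that*
$$\mathbb P(G^c)\le e^{-cr},\qquad\mathbb E\big[V^{-\varepsilon(k-2\varepsilon)}\mathbf 1_G\big]\le\exp(\varepsilon I_0+e^{-cr}).$$

*Proof.* We may take $r$ and $d/r$ as large as needed in terms of $\varepsilon$. Let $\nu$ be uniform on $\Omega$. With $c_0$ from Lemma S3, set
$$\beta=\frac1{k-2\varepsilon}\in(1,1/\varepsilon],\qquad T=\frac{c_0r}{20},\qquad\zeta=e^{-2T}.$$
Take smooth $f:\mathcal M\to(0,1]$ and let $v=\nabla\log f_t$. Evaluating integrands at $gX$, define
$$V_t=\int f_t^\beta\,d\nu,\qquad\widehat V=V_t+\zeta,\qquad\mathcal E=\int f_t^\beta|v|^2d\nu,\qquad m=\int f_t^\beta|v|\,d\nu.$$
Derivatives below act on the left rotation in $g$. We have
$$(\partial_t-\Delta)V_t=-\beta(\beta-1)\mathcal E,\qquad\nabla V_t=\beta\int f_t^\beta v\,d\nu.$$

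Suppose $m>0$, and let $\pi=f_t^\beta|v|\nu/m$. Cauchy–Schwarz gives $\rho:=\widehat V\mathcal E/m^2\ge1$. Jensen's inequality and $f_t\le1$ give
$$\mathrm{KL}(\pi)\le\log\frac1{\sigma(\Omega)}+\log\frac{\mathcal E}{m^2}\le\log\frac1{\sigma(\Omega)}+2T+\log\rho.$$
Lemma S2 therefore gives $\mathbb E_{\pi\otimes\pi}\omega\le1-k+\varepsilon/4+(4T+2\log\rho)/N$. Since $(\log\rho)/\rho\le1$ and $(4T+2)/N\le\varepsilon/4$,
$$m^2\big(\mathbb E_{\pi\otimes\pi}\omega+\varepsilon/2\big)\le(1-k+\varepsilon)\widehat V\mathcal E.$$

Expand $|\nabla V_t|^2$ as a double integral and apply Lemma S3. Using $f_t^\beta|v|\le|\nabla f_t|$ on the exceptional events, we obtain
$$|\nabla V_t|^2\le\beta^2\big[(1-k+\varepsilon)\widehat V\mathcal E+\mathcal R_t\big], \tag{S8}$$
where
$$\mathcal R_t=\iint|\nabla f_t(gX)|\,|\nabla f_t(gX')|\,(\mathbf 1_B+\mathbf 1_{B'})\,d\nu\,d\nu.$$
Inequality (S8) also holds when $m=0$, because then $\nabla V_t=0$.

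Each $gX$ is uniform. Cauchy–Schwarz and the conditional bounds in Lemma S3 give
$$\mathbb E\mathcal R_t\le2e^{-10T}\int|\nabla f_t|^2d\sigma=-e^{-10T}\frac d{dt}\int f_t^2d\sigma.$$
Thus $\int_0^\infty\mathbb E\mathcal R_t\,dt\le e^{-10T}$.

Since $(1+\varepsilon)(1-k+\varepsilon)\le1-1/\beta$, (S8) implies
$$(\partial_t-\Delta)\widehat V^{-\varepsilon}=\varepsilon\beta(\beta-1)\widehat V^{-1-\varepsilon}\mathcal E-\varepsilon(1+\varepsilon)\widehat V^{-2-\varepsilon}|\nabla V_t|^2\ge-\frac2\varepsilon\zeta^{-3}\mathcal R_t.$$
Integrate over $g$ and $t$. As $V_t\to(\int f\,d\sigma)^\beta$ uniformly,
$$\mathbb E(V_0+\zeta)^{-\varepsilon}\le\Big(\int f\,d\sigma\Big)^{-\varepsilon\beta}+\frac2\varepsilon e^{-4T}.$$
Let $f\to\mathbf 1_S$ in $L^1(\sigma)$. Then $V_0\to V$ in mean, so for large $r$,
$$\mathbb E(V+\zeta)^{-\varepsilon}\le e^{\varepsilon\beta I_0}(1+e^{-T}).$$

Take $G=\{V\ge e^{-T}\}$. Markov's inequality gives $\mathbb P(G^c)\le4e^{I_0-\varepsilon T}$. On $G$ we have $V+\zeta\le(1+e^{-T})V$, and hence
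$$\mathbb E[V^{-\varepsilon}\mathbf 1_G]\le\exp(\varepsilon\beta I_0+2e^{-T}).$$
Apply Jensen's inequality with exponent $1/\beta$, and choose $c$ sufficiently small. ∎

*Proof of Theorem 2.* Choose $\varepsilon\le1/9$ such that $\sqrt\varepsilon<1-\alpha'$ and $(1-2\sqrt\varepsilon)\alpha'>\alpha$. We may assume $Ke^{-cr}\le1$, since otherwise (4) is trivial.

Let $\Omega_j$ be the set of adapters shared by the first $j$ backbones, and put $k_j=\sigma(\Omega_j)^{2/N}$. At step $j$, apply Lemma S4 conditionally to $\Omega_{j-1}$ and $S_j$. Denote the retained fraction by $V^{(j)}$ and the event by $G_j$. Stop at the first $j$ for which $G_j$ fails, $k_j<\sqrt\varepsilon$, or $j=K$. Call this index $\tau$.

At each successful step,
$$(k_{j-1}-2\varepsilon)\log\frac1{V^{(j)}}\ge(1-2\sqrt\varepsilon)\frac N2\,k_{j-1}\log\frac{k_{j-1}}{k_j}\ge(1-2\sqrt\varepsilon)\frac N2(k_{j-1}-k_j).$$
Let $G_*$ be the event that no performed step fails. Then $\mathbb P(G_*^c)\le Ke^{-cr}$. Iterating the conditional moment bound and telescoping gives
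$$\mathbb E\Big[\mathbf 1_{G_*}\exp\Big(\varepsilon(1-2\sqrt\varepsilon)\frac N2(1-k_\tau)\Big)\Big]\le e^{\varepsilon I+1}.$$
Consequently,
$$\mathbb P(G_*,\ k_\tau<1-\alpha')\le\exp\Big[1-\frac{\varepsilon N}2\big((1-2\sqrt\varepsilon)\alpha'-\alpha\big)\Big]\le e^{-cr},$$
after decreasing $c$ if necessary. On the remaining part of $G_*$, we have $k_\tau>\sqrt\varepsilon$, so $\tau=K$ and $Z^{2/N}\ge1-\alpha'$. ∎

### A.5 Proof of optimality

The density of $Y_{11}$ is proportional to $(1-t^2)^{(d-3)/2}$. Thus $t_i^2=(2+o(1))I_i/d$, uniformly in $i$. Put $v=\sum_it_i^2$.

Requirement $i$ has the form $u_i^\top Xw_i\ge t_i$, where the $u_i$ are independent uniform unit vectors. Under (H1), $w_i=e_1$. Under (H2), the $w_i$ are independent uniform unit vectors in $\mathbb R^r$.

For $M=\sum_it_iu_iw_i^\top$, the quantity $\|M\|_F^2$ has mean $v$ and variance at most $2v^2/d$. Hence $\|M\|_F^2/v\to1$ in probability. Every shared adapter satisfies
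$$v\le\langle M,X\rangle_F\le\begin{cases}\|M\|_F&\text{under (H1)},\\ \sqrt r\,\|M\|_F&\text{under (H2)}.\end{cases}$$
Here $v\to\alpha$ in (a) and $v/r\to\alpha$ in (b). This proves both impossibility statements.

Now assume (H1) and $\alpha<1$. The same display confines the first column of $X$ to a cap of height $\sqrt\alpha+o(1)$, with probability tending to one. Thus $Z^{2/d}\le1-\alpha+o(1)$. Inequality (3) gives the matching lower bound.

For arbitrary sets, the first bound in (S5), with $z=0$ and $\theta=1/\alpha-1$, gives the upper bound in (5).

For the lower bound, write $u_i=z_i/\|z_i\|$ with independent standard Gaussian $z_i$. The vector $y=\sum_it_iz_i/\sqrt v$ is standard Gaussian and independent of all residuals $z_i'=z_i-t_iy/\sqrt v$. A shared adapter implies
$$\sqrt v\,\|y\|\ge\sum_it_i^2\|z_i\|\ge\sum_it_i^2\|z_i'\|-(\max_it_i)\sqrt v\,\|y\|.$$
Since $\max_it_i\to0$, the residual sum is $(1+o(1))v\sqrt d$ in probability. For fixed $0<a<\alpha$, independence therefore gives
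$$\mathbb P(Z=0)\ge(1-o(1))\,\mathbb P(\chi_d^2\le ad)=\exp\Big[-\frac d2\big(a-1-\log a+o(1)\big)\Big].$$
Let $a\uparrow\alpha$. ∎

### A.6 Block costs and whole adapters

*Proof of (6).* Start with $T_L=S$. Suppose $T_b\subseteq\mathcal M^b$ has measure $e^{-s_b}$, and let $a(y)$ be the measure of its section over $y\in\mathcal M^{b-1}$. Then
$$\int_0^1\sigma^{b-1}(a\ge u)\,du=e^{-s_b}=\int_0^1\varepsilon e^{-s_b}u^{\varepsilon-1}du.$$
At some $u=e^{-I_b}$, the first integrand is at least the second. Setting $T_{b-1}=\{a\ge u\}$ gives
$$s_{b-1}\le s_b+\log(1/\varepsilon)-(1-\varepsilon)I_b.$$
Sum over $b$ and use $s_0=0$. Sampling successively and uniformly from the sections gives a measure on $S$ with these block costs. ∎

*Proof of Corollary 4.* Let $f_{i,b}$ be the conditional densities for $S_i$. Choose blocks in order. Given the earlier choices, the set
$$\{Y:f_{i,b}(Y\mid(g_iX)_{<b})>0\}$$
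has measure at least $e^{-I_{i,b}}$. These sets are independent of the orientations in block $b$. Apply Theorem 1 or 2 conditionally, and sample $X_b$ uniformly from their rotated intersection when it has positive measure.

A union bound gives the stated failure probabilities. On success, $g_iX$ lies where the $i$th density is positive. Given the orientations, the sampled adapter has an absolutely continuous law, so $g_iX\in S_i$ almost surely. ∎

### A.7 Proof of implicit selection

Assume $\Lambda_b+K<C$ for every $b$; otherwise an independent uniform $X$ suffices. Let $\delta_b$ be the $b$th summand in (9). We first show that, for continuous $\psi_i\ge0$ with $\sum_i\|\psi_i\|_\infty\le1$,
$$\mathbb E\max_X\sum_i\psi_i(g_iX)\ge\sum_i\int\psi_i\,d\mu_i-\delta. \tag{S9}$$

**One block.** Let $q_\psi$ be the decreasing rearrangement of $\psi$ on $(0,1)$. Define
$$\mathcal T_s\psi=\sup\Big\{\int\psi f\,d\sigma:0\le f\le e^s,\ \int f\,d\sigma=1\Big\}=\int_0^1q_\psi(ue^{-s})\,du.$$
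Draw independent uniform $U_i\in(0,1)$, independently of the orientations. The set $\{\psi_i\ge q_{\psi_i}(U_ie^{-I_{i,b}})\}$ has cost at most $I_{i,b}+\log(1/U_i)$.

For $0<\theta<1$, we have $\mathbb EU_i^{-\theta}\le e^{\theta/(1-\theta)}$. By (S5), the rotated sets fail to intersect with probability at most
$$\exp\Big[\frac{\theta(\Lambda_b+K)}{1-\theta}-\frac{\theta C}{1+\theta}\Big].$$
This equals $\delta_b$ at $\theta=(\sqrt C-\sqrt{\Lambda_b+K})/(\sqrt C+\sqrt{\Lambda_b+K})$. The thresholds sum to at most one, so
$$\mathbb E\max_{X_b}\sum_i\psi_i(P_{i,b}X_b)\ge\sum_i\mathcal T_{I_{i,b}}\psi_i-\delta_b. \tag{S10}$$

**All blocks.** The operator $\mathcal T_s$ is monotone and 1-Lipschitz in the supremum norm. Applying it to the last variable leaves a nonnegative continuous function of the earlier variables, with no larger norm. Apply (S10) for $b=L,\dots,1$, using $\mathbb E\max\ge\max\mathbb E$ at each step. The conditional density bounds imply
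$$\mathcal T_{I_{i,1}}\cdots\mathcal T_{I_{i,L}}\psi_i\ge\int\psi_i\,d\mu_i.$$
This proves (S9).

**Duality.** Let $\mathcal K$ be the compact convex set of joint laws of $(g,X)$ whose $g$-marginal satisfies (H1). Consider
$$\sum_i\Big(\int\psi_i\,d\mu_i-\mathbb E\,\psi_i(g_iX)\Big).$$
Its supremum over the convex set of admissible $(\psi_i)$ is $\max_id_{\rm TV}(\mu_i,\operatorname{Law}(g_iX))$. For fixed $(\psi_i)$, its infimum over $\mathcal K$ is at most $\delta$, by (S9) and maximization over finite nets.

The expression is continuous and affine in each argument, and $\mathcal K$ is compact. The minimax theorem [19] therefore exchanges the infimum and supremum. Some law in $\mathcal K$ has all these distances at most $\delta$.

Finally, draw an independent uniform $h\in SO(d)^L$ and replace $((g_i)_i,X)$ by $((g_ih^{-1})_i,hX)$. This preserves (H1) and every $g_iX$. Each $g_i$ is now independent of $g_iX$, which gives (9). The adapter $X$ is also uniform and independent of every nonparticipating orientation, exactly as a foreign Solo adapter is. ∎
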